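# On the Optimal Inputs of the Additive-Multiplicative MAC: Sharp Support Thresholds and a Low-SNR Counting Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the inputs that maximize the weighted sum rate $\mu_1R_1+\mu_2R_2$, $0<\mu_1<\mu_2$, of the additive-multiplicative multiple access channel $Y=(a+X_2)X_1+Z$, with $a>0$ and unit noise power. The primary transmitter (PT) obeys $\mathbb E|X_1|^2\le P$, and the backscatter device (BD) obeys $|X_2|\le1$. Zhang and Liang stated that the optimal PT amplitude and the optimal BD input have finite support for all such weights. We disprove the first statement and replace it by an exact criterion. At low SNR we prove the second, together with an asymptotic formula for the number of mass points.

Let $t=\mu_2/\mu_1-1$. Firstly, a Gaussian PT with an unmodulated BD is optimal exactly when $t\le a/(1+(1+a)^2P)$. Secondly, the PT amplitude has finite support if an inequality between estimation errors holds, and unbounded support otherwise. As $P\to\infty$, the transition occurs at $t\sim(a^2+\frac12)P$. Thirdly, for fixed $t>a$ and $P\to0$, the PT has constant envelope and the BD uses $(\gamma^*+o(1))\log(1/P)$ points of the unit circle, with $\gamma^*$ explicit. The BD distribution then converges to a wrapped Cauchy law. Finiteness of the BD support at general SNR is left open.

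**Index Terms.** Multiple access channel, symbiotic radio, optimal input distribution, support size, phase transition.

## I. Introduction

For the Gaussian multiple access channel (MAC) with average power limits, one pair of Gaussian inputs achieves the whole capacity region [2]. Symbiotic radio behaves differently. A passive BD communicates by reflecting the signal of an active PT, so any modulation by the BD changes the channel of the PT. The best inputs therefore depend on how the two rates are weighted.

The resulting additive-multiplicative MAC (AM-MAC) is
$$Y=(a+X_2)X_1+Z,\qquad \mathbb E|X_1|^2\le P,\quad |X_2|\le1, \tag{1}$$
where $X_1$, $X_2$ and $Z\sim\mathcal{CN}(0,1)$ are independent. Other noise powers are absorbed into $P$, which is then the signal-to-noise ratio (SNR). We take $a>0$, since negating both inputs reverses the sign of $a$.

Channels of this type were studied with prescribed finite alphabets in [3], [4], in terms of degrees of freedom in [5], and in the purely multiplicative case in [6]. The closest work is that of Zhang and Liang [1]. They determine the sum capacity of (1) and the largest BD rate. For $0<\mu_1<\mu_2$ they state that the PT amplitude has finite support [1, Theorem 3] and that the BD input has finite support [1, Theorem 4].

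Both proofs have gaps. Appendix G of [1] infers that the optimality function diverges from a one-sided bound whose leading coefficient has unknown sign. Appendix J treats the contribution of $h(Y|X_1)$ as a function of $|X_2|$ alone, which is unjustified when the BD distribution is not rotation invariant. We use neither statement.

Discreteness proofs based on analyticity go back to Smith [7] and to Shamai and Bar-David [8]. In two dimensions, analyticity alone does not exclude curves from the support [9]. Under average power constraints, unbounded supports were found by Katz and Shamai [10], by Fahs and Abou-Faycal [11], and for a sensing tradeoff by Wang, Wang and Caire [12]. We use the comparison of growth rates that underlies [10], [11]. We also borrow three ideas about support size: counting zeros of the optimality function [13], using Toeplitz moment matrices for lower bounds [14], and matching moments at low SNR [15].

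Our contributions are as follows. Firstly, we find the exact range of weights for which the sum-capacity inputs remain optimal. Secondly, we give a necessary and sufficient condition for a finite PT amplitude alphabet. For every $a$ and $P$ it fails on an interval of weights on which both users transmit, and it holds for all large weights. We locate the transition sharply at high SNR. Thirdly, at low SNR and for fixed $\mu_2/\mu_1>1+a$, we prove that the BD alphabet is finite and determine its asymptotic size, including the constant.

Section II presents the results, Section III evaluates them on examples, and Section IV concludes. The longer proofs are in the appendices.

Logarithms are natural, $j^2=-1$, and $x_+=\max(x,0)$. The density of $Z$ is $\phi$, relative entropy is $D(\cdot\|\cdot)$, and $[x^k]f$ is the coefficient of $x^k$ in $f$. The letters $c,C$ denote positive constants that may change from line to line.

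## II. The Main Results

For $0<\mu_1<\mu_2$, the best corner of a MAC pentagon is the one where $X_1$ is decoded first. Dividing its weighted sum rate by $\mu_1$ and putting $t=\mu_2/\mu_1-1>0$ gives problem **P1** of [1]:
$$\max_{\mathbb E|X_1|^2\le P,\ |X_2|\le1}\ J,\qquad J=I(X_1,X_2;Y)+t\,I(X_2;Y|X_1).$$
We call a maximizer an *optimal pair*. We do not assume that it is unique.

Let $\nu$ be the law of $X_2$, and define
$$b=1+a,\quad G=a+X_2,\quad S=|X_1|^2,\quad m=\mathbb E|G|^2,\quad v=\mathrm{Var}(X_2),$$
$$C_{\rm sum}=\log(1+b^2P),\qquad t_0=\frac{a}{1+b^2P},\qquad I_\nu(s)=I(X_2;\sqrt sX_2+Z).$$
Then $I(X_2;Y|X_1)=\mathbb EI_\nu(S)$.

We use two known identities. Let $I(s)=I(X;\sqrt sX+Z)$, and let $\Sigma$ be the real $2\times2$ posterior covariance matrix of $X$. Then $I'=\mathbb E\,\mathrm{tr}\,\Sigma$ for inputs of finite variance [16], and $I''=-2\,\mathbb E\,\mathrm{tr}\,\Sigma^2$ for bounded inputs [17]. If $|X|\le r$ and $X$ has variance $v_X$, it follows that
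$$v_Xe^{-2r^2s}\le I'(s)\le\frac{v_X}{1+v_Xs},\qquad I'(s)^2\le-I''(s)\le\frac4{s^2}. \tag{2}$$
The four bounds come, in order, from $\mathrm{tr}\,\Sigma\le r^2$, linear estimation, Cauchy–Schwarz, and $s\,\mathrm{tr}\,\Sigma\le\mathbb E[|Z|^2\mid\sqrt sX+Z]$.

### A. Converse Analysis

The identity $b^2-|a+x|^2=a|1-x|^2+b(1-|x|^2)$ gives $b^2-m\ge av$. By the Gaussian entropy bound and concavity of the logarithm, every feasible pair satisfies
$$\begin{aligned}J&\le\log(1+mP)+t\log(1+vP)\\&\le C_{\rm sum}-t_0vP+t\log(1+vP).\end{aligned} \tag{3}$$
Taking $t=t_0$ yields the outer bound $R_1+(1+t_0)R_2\le C_{\rm sum}$. The next theorem shows that the coefficient $1+t_0$ cannot be increased.

### B. Achievability

#### 1) Case for $t\le t_0$

**Theorem 1.** *The pair $X_1\sim\mathcal{CN}(0,P)$, $X_2=1$ is optimal if and only if $t\le t_0$. In that case it is the only optimal pair. If $t>t_0$, every optimal pair has $v>0$.*

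*Proof.* This pair attains $J=C_{\rm sum}$. For $t\le t_0$, (3) gives $J\le C_{\rm sum}$. Equality forces $v=0$, $m=b^2$ and a Gaussian output, which identifies the pair.

For $t>t_0$, keep $X_1$ Gaussian and let $X_2=e^{\pm j\epsilon}$ with equal probabilities. Then $|G|^2=b^2-2a(1-\cos\epsilon)$ is constant, so $GX_1$ is Gaussian. Applying (2) to $X_2-\cos\epsilon$ gives
$$J\ge C_{\rm sum}+(t-t_0)P\epsilon^2-O(\epsilon^4)>C_{\rm sum}$$
for small $\epsilon$. By (3), no pair with $v=0$ exceeds $C_{\rm sum}$. ∎

#### 2) Case for $t>t_0$

For an optimal pair, consider the errors in estimating the noiseless received signal without and with knowledge of $X_1$:
$$\Delta_1=\mathbb E\big|GX_1-\mathbb E[GX_1|Y]\big|^2,\qquad \Delta_2=\mathbb E\big|GX_1-\mathbb E[GX_1|X_1,Y]\big|^2.$$
Note that $\Delta_2=\mathbb E[SI_\nu'(S)]$. Put
$$\lambda=\frac{\Delta_1+t\Delta_2}{P},\qquad \ell=\log\frac{f_Y}{\phi},\qquad U(s)=\mathbb E\,\ell(\sqrt s\,G+Z),$$
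$$\psi(s)=(m-\lambda)s+tI_\nu(s)-U(s). \tag{4}$$
The following two lemmas and two theorems hold for all $t>0$.

**Lemma 1.** *Optimal pairs exist, and each has $\mathbb ES=P$. Multiplying $X_1$ by an independent uniform phase preserves optimality and the law of $GX_1$. For fixed $\nu$, the PT input maximizes $J-\lambda\mathbb ES$ among all inputs of finite power. Every support point of $S$ maximizes $\psi$ on $[0,\infty)$.*

*Proof.* See Appendix A. ∎

From now on the phase of $X_1$ is taken uniform and independent of $S$. This changes none of the quantities above.

**Lemma 2.** *The function $U$ extends to an entire function. If $\psi$ is not constant, it takes each value only finitely often on every bounded subset of $[0,\infty)$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For every optimal pair, $|X_1|$ has finite support if and only if*
$$\Delta_1+t\Delta_2\ \ge\ mP. \tag{5}$$
*If (5) fails, the support of $|X_1|$ is unbounded.*

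*Proof.* Condition (5) says that $\lambda\ge m$. We have
$$\ell(y)=\log\mathbb E\exp\big(2\Re(\bar yGX_1)-|GX_1|^2\big). \tag{6}$$
Since $GX_1$ is circularly symmetric and not almost surely zero, $\ell(y)\ge c|y|-C$. Hence $U(s)\ge c\sqrt s-C$.

If $\lambda\ge m$, the bound $I_\nu(s)\le\log(1+s)$ shows that $\psi(s)\to-\infty$. The maximizers of $\psi$ then form a bounded set, which is finite by Lemma 2.

If $\lambda<m$ and $S$ were bounded, (6) would give $U(s)=O(\sqrt s)$. Then $\psi(s)\to+\infty$, contradicting Lemma 1. ∎

The next theorem decides (5) in terms of the channel parameters.

**Theorem 3.** *Fix $a>0$ and let $m_0=\max\{1/e,\,(a-1)_+^2\}$. The following hold for every optimal pair.*

*(i) The amplitude $|X_1|$ has unbounded support whenever*
$$t-\frac{t_0^2}{t}<\frac{m_0^2P^2}{1+m_0P}. \tag{7}$$

*(ii) Let $\epsilon>0$, and let $P$ be sufficiently large in terms of $a$ and $\epsilon$. The support of $|X_1|$ is unbounded for all $t\le(1-\epsilon)(a^2+\frac12)P$ and finite for all $t\ge(1+\epsilon)(a^2+\frac12)P$.*

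*(iii) The PT has constant envelope, $|X_1|^2=P$, if $P$ is fixed and $t$ is sufficiently large. The same holds if $t>a$ is fixed and $P$ is sufficiently small.*

*Proof.* See Appendix C. ∎

**Remark 1.** For every $a$ and $P$, (7) holds on an interval that extends strictly beyond $t_0$. Thus [1, Theorem 3] fails for every channel (1), including at weights where the BD rate is positive.

In the unbounded case, Lemma 2 shows that the amplitude is discrete with infinitely many mass points, unless $I_\nu$ extends to an entire function. We have not excluded that exception for $t>t_0$.

#### 3) Case for $t>a$ at low SNR

As $P\to0$ we have $t_0\to a$, so Theorem 1 settles every fixed $t<a$. The next theorem treats every fixed $t>a$.

**Theorem 4.** *Fix $t>a>0$, put $q=a/t$, and define*
$$\gamma^*(q)=\min_{n\in\mathbb N,\ (n-1)q>1}\ \frac{n}{\log((n-1)q)}. \tag{8}$$
*For all sufficiently small $P$, every optimal pair has $|X_1|^2=P$, and $X_2$ is supported on finitely many points of the unit circle. Uniformly over optimal pairs, the number of these points is*
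$$N=\big(\gamma^*(q)+o(1)\big)\log\frac1P\qquad(P\to0).$$
*The phase of $X_2$ converges in distribution to the wrapped Cauchy law, with density*
$$p_q(\theta)=\frac1{2\pi}\,\frac{1-q^2}{1-2q\cos\theta+q^2}.$$

*Proof.* Appendix D expands the optimality equations for the moments $\mathbb EX_2^k$, in a form that remains valid for $k$ of order $\log(1/P)$. The leading term is $q^k$, and for $n\ge3$ the correction of order $n$ has size $P^n((n-1)q)^k$.

Below $k=\gamma^*\log(1/P)$ all corrections are small, which forces at least that many mass points. Above it, one correction would push a moment outside the unit disk, which limits the number of mass points. Appendix E proves both bounds and the convergence. ∎

**Remark 2.** The optimal BD alphabet grows without bound as the SNR decreases. Its limit is continuous and not rotation invariant.

## III. Numerical Examples

Take $a=2$ and $P=10$, a setting used in the figures of [1]. By Theorem 1, the Gaussian pair is optimal up to $\mu_2/\mu_1=93/91$. The right side of (7) equals $100/11$, so no finite amplitude alphabet is optimal for $1<\mu_2/\mu_1\le10$. A search over finite alphabets can therefore only approximate the optimum at those weights.

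The constant in Theorem 4 takes the following values.

| $q=a/t$ | minimizing $n$ | $\gamma^*(q)$ |
|---|---|---|
| 0.9 | 5 | 3.90 |
| 0.5 | 7 | 6.37 |
| 0.25 | 13 | 11.83 |

## IV. Conclusions

The optimal PT input of the AM-MAC is Gaussian up to the exact weight $t_0$. Its amplitude stays unbounded for a range of larger weights, and it is constant for very large weights. Condition (5) separates finite from unbounded support, and at high SNR the change occurs at $t\sim(a^2+\frac12)P$. At low SNR with fixed $t>a$, the BD uses asymptotically $\gamma^*(a/t)\log(1/P)$ phases.

Two questions remain open: whether the BD support is finite at every SNR, and whether the unbounded PT amplitude is always discrete when $t>t_0$.

## Appendix A: Proof of Lemma 1

The feasible set is weakly compact. Along a convergent sequence, the output densities converge pointwise, are bounded by $1/\pi$, and have bounded second moments. Hence $h(Y)$ converges. For the same reason $I_\nu(s)$ is jointly continuous in $(\nu,s)$, and $I_\nu(S)\le\log(1+S)$ is uniformly integrable. So $J$ attains its maximum.

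Randomizing the phase of $X_1$ preserves $\mathbb EI_\nu(S)$ and replaces $f_Y$ by the average of its rotations. Entropy is strictly concave, so an optimal $f_Y$ is already rotation invariant. The law of $GX_1$ is therefore unchanged.

Replace $X_1$ by $\sqrt\gamma X_1$. The derivative of $J$ at $\gamma=1$ is $\Delta_1+t\Delta_2>0$, so $\mathbb ES=P$.

For fixed $\nu$, the optimal value is a concave function of the power budget. If $\lambda'$ is a supergradient at $P$, then $X_1$ maximizes $J-\lambda'\mathbb ES$. Differentiating in $\gamma$ gives $\lambda'=\lambda$.

Finally, mix the law of $S$ with a point mass at $s$, with weight $\epsilon$. Let $f_1$ be the output density of the point mass, and let $f_\epsilon=(1-\epsilon)f_Y+\epsilon f_1$. Then
$$h(f_\epsilon)-h(f_Y)\ge-\epsilon\int(f_1-f_Y)\log f_\epsilon .$$
For $\epsilon\le\frac12$ we have $c\phi\le f_\epsilon\le1/\pi$. Dominated convergence and optimality give $\psi(s)\le\mathbb E\psi(S)$ for all $s\ge0$. Since $\psi$ is continuous, equality holds on the support of $S$. ∎

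## Appendix B: Proof of Lemma 2

The function $\ell$ is radial and satisfies $-C\le\ell(y)\le|y|^2$. Its Gaussian average along the real axis is therefore even and entire. Hence
$$\mathbb E\,\ell(\xi+Z)=g(|\xi|^2) \tag{9}$$
with $g$ entire. Since $G$ is bounded, $U(s)=\mathbb E\,g(s|G|^2)$ is entire.

The function $I_\nu$ need not be analytic at $0$; see [18] for real inputs. We handle the origin by the classical Borel summation argument (compare [19]). Put
$$Q(r,\theta,s)=\int e^{2r\Re(e^{-j\theta}z)-s|z|^2}d\nu(z),\qquad \Xi(r^2,s)=\frac1{2\pi}\int_{-\pi}^{\pi}Q\log Q\,d\theta.$$
Substituting $\sqrt s\,y=re^{j\theta}$ in the output entropy gives
$$I_\nu(s)=s\,\mathbb E|X_2|^2-\frac1s\int_0^\infty e^{-x/s}\,\Xi(x,s)\,dx .$$

If $|\Im r|<\frac14$ and $|\Im s|<1$, the integrand of $Q$ has argument at most $\frac32<\frac\pi2$ in absolute value, so $\log Q$ is holomorphic. The angular average is even in $r$. Thus $\Xi$ is holomorphic for $|\Im s|<1$ and $x$ in the convex set $\Omega=\{r^2:|\Im r|<\frac14\}$. Also $|\Xi|\le Ce^{3\sqrt{|x|}}$, locally uniformly in $s$. It follows that $\psi$ is real analytic on $(0,\infty)$.

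Fix a value $\psi_0$. Absorbing the entire terms of (4) into the integrand gives, for small $s>0$,
$$\psi(s)-\psi_0=\frac1s\int_0^\infty e^{-x/s}\sum_{i\ge0}\Xi_i(x)s^i\,dx,$$
where each $\Xi_i$ is holomorphic on $\Omega$ and $|\Xi_i|\le C2^ie^{3\sqrt{|x|}}$. By Fubini's theorem this equals $s^{-1}\int_0^\infty e^{-x/s}B(x)\,dx$, where
$$B(x)=\Xi_0(x)+\sum_{i\ge1}\int_0^x\frac{(x-y)^{i-1}}{(i-1)!}\,\Xi_i(y)\,dy.$$
The function $B$ is holomorphic on $\Omega$ and grows at most exponentially.

If $B\equiv0$, then $\psi$ is constant. Otherwise let $B_nx^n$ be the first nonzero Taylor term of $B$. Then $\psi(s)-\psi_0\sim n!B_ns^n$ as $s\downarrow0$, so solutions of $\psi=\psi_0$ do not accumulate at $0$. By the identity theorem they do not accumulate in $(0,\infty)$ either. ∎

## Appendix C: Proof of Theorem 3

Take $S=P$ and $X_2$ uniform on the disk. The entropy power inequality gives $I_\nu(P)\ge\log(1+P/e)$ for this pair. Hence every optimal pair satisfies
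$$J\ge(1+t)\log(1+P/e). \tag{10}$$

**Part (i).** By Theorem 1 we may assume $t>t_0$, so that $v>0$. Since $v\le m$, (3) and (10) give $m\ge1/e$. Also $|G|\ge(a-1)_+$, so $m\ge m_0$.

From $J\ge C_{\rm sum}$ and (3) we get $t\log(1+vP)\ge t_0vP$. The inequality $\log(1+x)\le x/\sqrt{1+x}$ then gives $1+vP\le t^2/t_0^2$. By linear estimation and Jensen's inequality,
$$\Delta_2\le\frac{vP}{1+vP}\le1-\frac{t_0^2}{t^2},\qquad mP-\Delta_1\ge\frac{m^2P^2}{1+mP}\ge\frac{m_0^2P^2}{1+m_0P}.$$
So (7) implies that (5) fails.

**Part (ii).** For large $P$, part (i) covers $t\le P/3$. Consider any sequence of optimal pairs with $P\to\infty$ and $t\ge P/3$. By (10),
$$\mathbb EI_\nu(S)\ge\log(P/e)-C_{\rm sum}/t=\log(P/e)-o(1).$$

Let $\eta=P^{-1/4}$ and $s_0=3P^{3/4}$. We bound $h(\sqrt sX_2+Z)$ by the cross entropy with the density proportional to $\exp(-\eta(|y|-\sqrt s)_+)$. Its normalizing constant is
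$$\pi\big(s+2\sqrt s/\eta+2/\eta^2\big)\le\pi(1+\eta)(s+s_0).$$
Therefore $I_\nu(s)\le\log((s+s_0)/e)+2\eta$ for all $s$. With $T=(S+s_0)/P$, we obtain
$$\mathbb E\Big[\log\frac{S+s_0}{e}+2\eta-I_\nu(S)\Big]+\mathbb E[T-1-\log T]\le o(1).$$
Both integrands are nonnegative, so both tend to $0$ in probability. Hence $S/P\to1$ in probability. Since $0\le sI_\nu'(s)\le1$, we also get $I_\nu(P)=\log(P/e)+o(1)$.

Combining this with the upper bound at $s=P/2$ gives
$$\int_{P/2}^P\big(1-sI_\nu'(s)\big)\frac{ds}s\to0 .$$
By (2), $sI_\nu'(s)$ is $5$-Lipschitz as a function of $\log s$. Thus $PI_\nu'(P)\to1$, and then $\Delta_2\to1$.

Moreover, $h(X_2+Z/\sqrt P)\to\log\pi$. Entropy is upper semicontinuous under weak convergence with converging second moments. So every weak limit of $\nu$ is a law on the disk with entropy at least $\log\pi$, and it must be uniform. Therefore $m\to a^2+\frac12$.

Since $\Delta_1\le1$, condition (5) now reads $t(1+o(1))\ge(a^2+\frac12+o(1))P$. This proves (ii).

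**Part (iii).** We first show that $v$ is bounded away from zero in both regimes. For fixed $P$ and large $t$, this follows from (3) and (10).

For fixed $t>a$, we have $J\le(m+tv)P\le(b^2+(t-a)v)P$. On the other hand, take $S=P$ and any BD input of modulus one with mean $q=a/t$. By (2), this pair attains $J\ge(b^2+t(1-q)^2)Pe^{-2b^2P}$. Hence an optimal pair has $v\ge1-q-O(P)$.

Next, use Lemma 1 to compare the optimal pair with the pair that has $S=2P$ and the same $\nu$. By (2) and Jensen's inequality,
$$\lambda P\ge2mPe^{-4b^2P}+tI_\nu(2P)-mP-tI_\nu(P).$$
It follows that
$$\lambda-m\ge tve^{-4P}-8b^4P. \tag{11}$$

The function $\ell$ is convex and radial, so $U(s)\ge U(0)$. Each support point $s$ of $S$ satisfies $\psi(s)\ge\psi(0)$, and therefore $t\log(1+vs)\ge(\lambda-m)s$. With (11), this gives $S\le s_*$, where $s_*=O(1)$ in the first regime and $s_*=O(P)$ in the second.

By (6) and (9), $\partial_r^4[g(r^2)]$ is an average of fourth cumulants of variables bounded by $2b\sqrt{s_*}$. For the even function $w(r)=g(r^2)$ we have
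$$4r^3g''(r^2)=\int_0^rxw'''(x)\,dx,\qquad w'''(0)=0.$$
Hence $|g''|\le\frac1{12}\sup|w''''|\le Cb^4s_*^2$ on $[0,\infty)$. Using (2) again,
$$\psi''\le-tv^2e^{-4s_*}+Cb^8s_*^2\quad\text{on }[0,s_*].$$
The right side is eventually negative in both regimes. So $\psi$ has only one maximizer in $[0,s_*]$, and $S=P$. ∎

## Appendix D: Expansion of the BD Optimality Equations

Fix $t>a$, write $s=P$, and assume that $s$ is small. By Theorem 3(iii), $S=s$. Constants may depend on $a$, $t$ and the fixed parameters introduced below, but not on $s$ or on the optimal pair. The symbol $O(s^\infty)$ means $O(s^n)$ for every $n$.

### 1) The equations

For a BD law $\rho$, let $f_\rho$ be the density of $\sqrt sX_2+Z$. Keeping $f_Y$ fixed at the optimal output, define
$$\omega_\rho(z)=D\big(\mathcal{CN}(\sqrt s(a+z),1)\,\|\,f_Y\big)+tD\big(\mathcal{CN}(\sqrt sz,1)\,\|\,f_\rho\big).$$
The mixing argument of Appendix A, applied to $\nu$, shows that every support point of $\nu$ maximizes $\omega_\nu$ over the unit disk.

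The derivative $\partial_y\partial_{\bar y}$ of (6) is a posterior variance, and the same holds for $\log(f_\nu/\phi)$. Therefore
$$\partial_z\partial_{\bar z}\,\omega_\nu\ge s(1-b^2s)+ts(1-s)>0.$$
So $\omega_\nu$ has no interior maximum, and $\nu$ is supported on the unit circle. Also, $J$ is strictly concave in $\nu$ and invariant under conjugation. Thus $\nu$ belongs to the set $\mathcal M$ of conjugation-invariant laws on the circle.

For $\rho\in\mathcal M$ and $k\ge1$, put
$$c_k(\rho)=\int z^kd\rho,\qquad M(\alpha,\beta)=\int e^{\alpha z+\beta\bar z}d\rho,\qquad \kappa_k(w)=[\alpha^k]\log M(\bar w+\alpha,w).$$
If $|X|\le1$, then $\log\mathbb Ee^{\alpha X}$ is holomorphic and bounded by $1$ on $|\alpha|\le\frac14$. This gives $|\kappa_k(w)|\le4^k$ for all $w$. Applied to (6), it also gives $|[x^k]g|\le(64b^2s)^k$ for $k\ge1$.

On the unit circle,
$$\omega_\rho(z)=\text{const}+as(z+\bar z)-g(s|a+z|^2)-tV(sz),$$
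where $V(w)=\mathbb E\log M(\bar w+\sqrt s\bar Z,\,w+\sqrt sZ)$. Since $|a+z|^2$ is a trigonometric polynomial of degree one, the $k$th Fourier coefficient of $g(s|a+z|^2)$ can be written as $ts^{2k}d_k$ with $|d_k|\le C^k$. The numbers $d_k$ are real and do not depend on $\rho$.

Let $V_k$ be independent of $Z$, with density $\frac k\pi(1-|w|^2)^{k-1}$ on the unit disk. Then $\mathbb E|V_k|^{2i}=i!\,k!/(k+i)!$. The function $V$ is entire in $(w,\bar w)$, and checking monomials gives
$$\int_{-\pi}^{\pi} V(se^{j\theta})e^{jk\theta}\frac{d\theta}{2\pi}=\frac{s^k}{k!}\,\mathbb E\big[(\partial_{\bar w}^kV)(sV_k)\big].$$
With $W_k=\sqrt sZ+sV_k$, we conclude that on the circle
$$\omega_\rho(z)=\text{const}-t\sum_{k\ge1}s^k\mathcal R_k(\rho)(z^k+z^{-k}), \tag{12}$$
$$\mathcal R_k(\rho)=\mathbb E\,\kappa_k(W_k)-q\mathbf 1_{k=1}+s^kd_k .$$
These coefficients are real, and $|\mathcal R_k|\le C^k$. We write
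$$\mathcal R(\rho)=\sum_{k\ge1}\mathcal R_k(\rho)\alpha^k,\qquad u_\rho(\alpha)=\log M(\alpha,0)-q\alpha .$$

### 2) A formal solution

For a power series $u$ with $u(0)=0$, define
$$M_0=e^{q\alpha+u},\qquad M_i=M_0^{(i)}(0)+\int_0^\alpha M_{i-1},\qquad \mathcal D_l(u)=\partial_\alpha^l\partial_\beta^l\log\sum_{i\ge0}M_i\frac{\beta^i}{i!}\,\bigg|_{\beta=0}.$$
If $u=u_\rho$, then $M_i=\partial_\beta^iM(\alpha,0)$, because $z\bar z=1$ and $\rho$ is invariant under conjugation.

Let $\mathcal A_i$ multiply the coefficient of $\alpha^k$ by $k!/(k+i)!$. For $i\ge1$,
$$\mathcal A_if(\alpha)=\int_0^1\frac{(1-y)^{i-1}}{(i-1)!}f(y\alpha)\,dy .$$
Let $\Pi$ delete the constant term. For a fixed integer $L\ge1$, put
$$\mathcal N_\zeta(u)=\Pi\sum_{l=1}^L\sum_{i=0}^l\frac{\zeta^{l+i}}{(l-i)!\,i!}\,\mathcal A_i\mathcal D_l(u)+\sum_{k=1}^L\zeta^kd_k\alpha^k .$$
The condition
$$u^\zeta+\mathcal N_\zeta(u^\zeta)=O(\zeta^{L+1}),\qquad u^\zeta=\sum_{n=1}^L\zeta^nu_n, \tag{13}$$
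determines $u_1,\dots,u_L$ recursively. These functions are entire, have real coefficients, and vanish at $0$. They depend polynomially on the bounded numbers $d_1,\dots,d_L$, so all bounds on them are uniform. Write
$$e^{q\alpha+u^\zeta}=\sum_{n\ge0}\zeta^nH_n(\alpha),\qquad H_0=e^{q\alpha}.$$

For $n\ge0$, let $\mathcal E_n$ be the space of entire functions satisfying
$$|f(\alpha)|\le C(1+|\alpha|)^C\exp\big(nq(-\Re\alpha)_+\big)$$
for some $C$. Let $\mathcal E_{-1}=\{0\}$.

**Lemma 3.** *For $1\le n\le L$ we have $u_n\in\mathcal E_n$. There are universal constants $F_n>0$ such that, for $k\ge1$,*
$$H_n^{(k)}(0)=F_n(q^2-1)^n\big(-(n-1)q\big)^k+O\big(k^C(q\max\{1,n-2\})^k\big). \tag{14}$$

*Proof.* Say that a formal series $\sum\zeta^nf_n$ *has symbol* $\sum\sigma_nx^n$ if
$$f_n-\sigma_n(q^2-1)^ne^{-nq\alpha}\in\mathcal E_{n-1}\quad\text{for every }n\ge0.$$
Symbols respect sums and products. By Cauchy's estimate $\partial_\alpha$ preserves each $\mathcal E_n$, and it acts on symbols as $-qx\partial_x$. Each $\mathcal A_i$ also preserves $\mathcal E_n$. So if $f$ has a symbol and $i\ge1$, then $\zeta^i\mathcal A_if$ has symbol $0$. Adding a polynomial to $f_n$, for $n\ge1$, does not change the symbol.

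Suppose $u$ has no $\zeta^0$ term and has symbol $\log F(x)$. Put $B_i=e^{-q\alpha}M_i$. Then $B_0=e^u$ has symbol $F$, and
$$B_i(\alpha)=M_0^{(i)}(0)e^{-q\alpha}+\int_0^\alpha e^{-q(\alpha-y)}B_{i-1}(y)\,dy .$$
Integrating along the segment shows that $[\zeta^n]B_i\in\mathcal E_{\max(n,1)}$. Also
$$[\zeta^0]B_1=\frac{1+(q^2-1)e^{-q\alpha}}q .$$
Hence $\zeta B_1$ has symbol $x/q$, and $\zeta^iB_i$ has symbol $0$ for $i\ge2$. It follows that
$$\frac{\zeta^l}{l!}\mathcal D_l(u)=\partial_\alpha^l\,[\beta^l]\log\Big(1+\sum_{i\ge1}\frac{\zeta^iB_i}{B_0}\frac{\beta^i}{i!}\Big)$$
has symbol $-\frac1l(x\partial_x)^l(x/F)^l$.

By induction on the order in (13), $u^\zeta$ has a symbol $\log F$, where $F=1+\sum F_nx^n$. In particular $u_n\in\mathcal E_n$. For $n\le L$, (13) gives
$$[x^n]\log F=\sum_{l\ge1}\frac{n^l}{l}[x^n](x/F)^l=-[x^n]\log(1-nx/F).$$
Equivalently,
$$[x^n]\log\big(F(x)-nx\big)=0. \tag{15}$$
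Appendix F shows that (15) forces $F_n>0$. Finally,
$$H_n-F_n(q^2-1)^ne^{-(n-1)q\alpha}\in e^{q\alpha}\mathcal E_{n-1}.$$
Functions in this space are bounded by a polynomial times $\exp(q\max\{1,n-2\}|\alpha|)$. Cauchy's estimate gives (14). ∎

### 3) Error bounds

Fix $\gamma>0$ and put $K=\lfloor\gamma\log(1/s)\rfloor$ and $r_s=\frac1{10}\log(1/s)$. For $\frac1{20}\le r\le r_s$, define
$$\Big\|\sum_kf_k\alpha^k\Big\|=\sum_k|f_k|\,\mathsf w_k,\qquad \mathsf w_k=r^{\min(k,K)}\,s^{(k-K)_+/10}.$$
The weights are log-concave, with $\mathsf w_0=1$ and $\mathsf w_k\le r^k$. So the norm is submultiplicative. Integration has operator norm at most $r$, while $\Pi$ and $\mathcal A_i$ have norm at most $1$.

Call a family of series *tame* if $|f_k|\le C^{k+1}$ uniformly in $s$. For a tame series and fixed $\epsilon>0$, the terms with $k>(1+\epsilon)K$ contribute $O(s^\infty)$ to the norm. Indeed, $(Cr)^K$ is at most $\exp(O(K\log K))$, whereas $s^{\epsilon K/10}\le\exp(-cK^2)$. Splitting the sum at $2K$ gives, for tame $f$,
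$$\|f'\|\le2Ks^{-1/10}\|f\|+O(s^\infty)\le s^{-1/5}\|f\|+O(s^\infty). \tag{16}$$
The series $u_\rho$, $\mathcal R(\rho)$ and $u^\zeta$ for $|\zeta|\le1$ are tame. If $u$ is tame, so are the ratios $M_i/M_0$ and their products and derivatives.

**Lemma 4.** *Uniformly in $r$, we have $\|u^s\|=o(1)$. Moreover, every $\rho\in\mathcal M$ with $\|u_\rho\|\le1$ satisfies*
$$\big\|\mathcal R(\rho)-(u_\rho-u^s)\big\|\le Cs^{1/2}\|u_\rho-u^s\|+Cs^{L/2}. \tag{17}$$

*Proof.* We combine three estimates.

*(a) Bounds on $\mathcal N_\zeta$.* Let $u$ be tame with $\|u\|\le1$. Then $\|M_0^{\pm1}\|\le e^{r+1}=O(s^{-1/10})$. For $i\le L$, the ratio $M_i/M_0$ therefore has norm $O(s^{-3/10})$, and it is Lipschitz in $u$ with a constant of the same order.

The series $\mathcal D_l(u)$ is the $l$th derivative of a polynomial of degree at most $l$ in these ratios. By (16), its norm and its Lipschitz constant are $O(s^{-l/2})$, up to an additive error $O(s^\infty)$. Thus $\|\mathcal N_\zeta(u)\|=O(1)$ for $|\zeta|\le s^{1/2}$. For two such series $u,\tilde u$,
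$$\|\mathcal N_s(u)-\mathcal N_s(\tilde u)\|\le Cs^{1/2}\|u-\tilde u\|+O(s^\infty).$$

*(b) The residual of $u^s$.* By Lemma 3, $|u_n|=O(s^{-3n/10})$ on $|\alpha|\le2r_s$, and hence $\|u_n\|=O(s^{-3n/10})$. So $\|u^\zeta\|=o(1)$ for $|\zeta|\le s^{1/2}$.

On that disk, $u^\zeta+\mathcal N_\zeta(u^\zeta)$ is holomorphic in $\zeta$, is bounded in norm by (a), and vanishes to order $L+1$ at $0$. The Schwarz lemma gives
$$\|u^s+\mathcal N_s(u^s)\|=O(s^{L/2}).$$

*(c) Expansion of $\mathcal R(\rho)$.* Expand $\kappa_k(w)$ in $(w,\bar w)$ up to degree $2L+1$. Since $W_k$ is circularly symmetric, only the terms $|w|^{2l}$ survive averaging, and
$$\frac{\mathbb E|W_k|^{2l}}{l!^2}=\sum_{i=0}^l\frac{s^{l+i}}{(l-i)!\,i!}\,\frac{k!}{(k+i)!}.$$
These terms, together with $-q\alpha$ and the first $L$ terms $s^kd_k\alpha^k$, add up to $u_\rho+\mathcal N_s(u_\rho)$. The remaining terms $s^kd_k\alpha^k$ have total norm $O(s^{L/2})$.

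For the Taylor remainder, let $|w|\le s^{1/3}$. Every partial derivative of $M$, evaluated at $(\bar w+\alpha,w)$, has norm at most $2e^r$. Also
$$\|M(\bar w+\alpha,w)-M_0\|\,\|1/M_0\|\le3|w|e^{2r+1}=o(1).$$
So each ratio of such a derivative to $M(\bar w+\alpha,w)$ has norm $O(s^{-1/5})$. Derivatives of $\log M$ of order $2L+2$ are polynomials of degree at most $2L+2$ in these ratios. For each $k$, the averaged remainder on $\{|W_k|\le s^{1/3}\}$, multiplied by $\mathsf w_k$, is therefore at most
$$Cs^{-(2L+2)/5}\,\mathbb E|W_k|^{2L+2}=O(s^{3(L+1)/5}).$$
The sum over $k\le2K$ is $O(s^{L/2})$.

The event $|W_k|>s^{1/3}$ has probability at most $\exp(-cs^{-1/3})$. Since $\kappa_k$ and its Taylor coefficients of degree at most $2L+1$ are bounded by $C^k$, this event contributes $O(s^\infty)$ for $k\le2K$. The indices $k>2K$ contribute $O(s^\infty)$ by tameness. Hence
$$\|\mathcal R(\rho)-u_\rho-\mathcal N_s(u_\rho)\|=O(s^{L/2}).$$
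Together with (a) and (b), this proves (17). ∎

Now take $r=r_s$. Let $\mathcal B$ be the set of real polynomials $\delta$ of degree at most $K$ with $\delta(0)=0$ and $\|\delta\|\le s^{L/3}$. For $\delta\in\mathcal B$, put
$$c_k^\delta=\partial_\alpha^k\,e^{q\alpha+u^s+\delta}\big|_{\alpha=0}.$$

**Lemma 5.** *If $L$ is sufficiently large in terms of $\gamma$, then uniformly for $\delta\in\mathcal B$ and $1\le k\le2K$,*
$$c_k^\delta=q^k+\sum_{n=1}^Ls^nH_n^{(k)}(0)+O(s). \tag{18}$$

*Proof.* For $|\alpha|\le r_s$ and $|\zeta|\le s^{1/2}$, we have $|e^{q\alpha+u^\zeta}|=O(s^{-1/10})$ and $|\delta|\le s^{L/3}$. Cauchy's estimate in $\zeta$ gives
$$\Big|e^{q\alpha+u^s+\delta}-\sum_{n=0}^Ls^nH_n\Big|=O(s^{L/3-1/10}).$$
Taking $k$ derivatives at $\alpha=0$ multiplies this bound by at most $k!\,r_s^{-k}\le\max(1,20\gamma)^{2K}$. This factor is at most a power of $1/s$ whose exponent depends only on $\gamma$. ∎

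## Appendix E: Proof of Theorem 4

We already know that $|X_1|^2=P$ and $|X_2|=1$. Fix $0<\epsilon<1$.

### 1) Upper bound

Choose $\gamma>\gamma^*$ such that the numbers $n-\gamma\log((n-1)q)$, $n\ge3$, are distinct. Only countably many $\gamma$ are excluded. Take $L$ as in Lemma 5, and at least as large as a minimizer in (8).

Suppose that the support of $\nu$, finite or not, contains $N_0=\lceil(1+2\epsilon)K\rceil$ distinct points $z_i$. By (12), the function $\Theta=\max\omega_\nu-\omega_\nu$ extends holomorphically from the circle to an annulus $s/c\le|z|\le c/s$. It is bounded there by a constant, since it vanishes at $z_1$. It is nonnegative on the circle, so each $z_i$ is at least a double zero.

Divide $\Theta$ by $\prod_i(2-z/z_i-z_i/z)$. Each factor has modulus at least $c'/s$ on the boundary of the annulus, and at most $4$ on the unit circle. The maximum principle gives $|\Theta|\le(Cs)^{N_0}$ on the unit circle.

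Therefore $|\mathcal R_k(\nu)|\le C^Ks^{\epsilon K}$ for $k\le(1+\epsilon)K$. With tameness, this gives $\|\mathcal R(\nu)\|=O(s^\infty)$, uniformly in $r$.

By Lemma 4, whenever $\|u_\nu\|\le1$ we have $\|u_\nu-u^s\|=O(s^{L/2})$, and hence $\|u_\nu\|\le\frac12$. At $r=\frac1{20}$, the bound $|\kappa_k|\le4^k$ gives $\|u_\nu\|<1$. The norm is continuous in $r$, so the estimate persists up to $r=r_s$.

The truncation $\delta$ of $u_\nu-u^s$ to degree $K$ thus lies in $\mathcal B$, and $c_K(\nu)=c_K^\delta$. Apply (14) and (18) with $k=K$. The terms with $n\le2$ are bounded. For $3\le n\le L$, the $n$th term has modulus of exact order
$$s^{\,n-\gamma\log((n-1)q)},$$
because $F_n\ne0$. These exponents are distinct, and the smallest is negative because $\gamma>\gamma^*$. So $|c_K(\nu)|>1$ for small $s$, which is impossible for a law on the circle.

Hence the support has fewer than $N_0$ points. Letting $\epsilon\downarrow0$ and $\gamma\downarrow\gamma^*$ gives
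$$\limsup_{s\to0}\frac N{\log(1/s)}\le\gamma^*.$$

### 2) Lower bound and limiting law

Choose $\gamma>0$ with $(1+\epsilon)\gamma<\gamma^*$. Take $L$ as in Lemma 5 and $r=r_s$. By (8), (14) and (18), uniformly in $\delta\in\mathcal B$,
$$\sum_{1\le k\le(1+\epsilon)K}|c_k^\delta-q^k|=o(1).$$
The Fourier moments of $p_q$ are $q^k$, and $p_q$ is bounded away from zero. Hence
$$p_q(\theta)+\frac1\pi\sum_{1\le k\le(1+\epsilon)K}(c_k^\delta-q^k)\cos k\theta$$
is the density of a law $\rho_\delta\in\mathcal M$, and this density is at least some constant $c>0$.

The tame series $u_{\rho_\delta}$ and $u^s+\delta$ agree up to degree $(1+\epsilon)K$. They therefore differ by $O(s^\infty)$ in norm. Lemma 4 gives
$$\|\delta-\mathcal R(\rho_\delta)\|\le Cs^{1/2+L/3}+Cs^{L/2}\le s^{L/3}.$$
So the continuous map
$$\delta\mapsto\delta-\sum_{k=1}^K\mathcal R_k(\rho_\delta)\alpha^k$$
sends the compact convex set $\mathcal B$ into itself. Brouwer's theorem gives a law $\rho=\rho_\delta$ with $\mathcal R_k(\rho)=0$ for all $k\le K$. By (12), $\omega_\rho$ is within $(Cs)^K$ of a constant on the circle.

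Optimality of $\nu$ gives $\int\omega_\nu\,d(\rho-\nu)\le0$. Consequently,
$$t\int(f_\rho-f_\nu)\log\frac{f_\rho}{f_\nu}=\int(\omega_\nu-\omega_\rho)\,d(\rho-\nu)\le(Cs)^K.$$
The integrand on the left is at least $(f_\rho-f_\nu)^2/(f_\rho+f_\nu)$. Moreover,
$$\int y^k(f_\rho-f_\nu)=s^{k/2}\big(c_k(\rho)-c_k(\nu)\big),\qquad \int|y|^{2k}(f_\rho+f_\nu)\le C^kk!\,.$$
By Cauchy–Schwarz, for $1\le k\le(1-\epsilon)K$,
$$|c_k(\rho)-c_k(\nu)|^2\le C^KK!\,s^{\epsilon K}=O(s^\infty). \tag{19}$$
In particular $c_k(\nu)\to q^k$ for each fixed $k$. This proves convergence to the wrapped Cauchy law.

Suppose $\nu$ had $N\le(1-\epsilon)K$ mass points. Let $p$ be a polynomial of degree $N$ that vanishes on them, with coefficient vector of Euclidean norm $1$. Then $\int|p|^2d\nu=0$, while $\int|p|^2d\rho\ge c$. By (19), these integrals differ by at most $(N+1)\,O(s^\infty)$, a contradiction.

Hence $N>(1-\epsilon)K$. Letting $\epsilon\downarrow0$ and $\gamma\uparrow\gamma^*$ completes the proof. ∎

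## Appendix F: Positivity of the Coefficients $F_n$

Equation (15) gives $F_1=1$ and $F_2=\frac12$. We prove by induction that $0<F_n\le(n-1)^n/n$ for $n\ge2$.

Let $n\ge3$. Put $A=n-1$ and $\beta_i=F_iA^{-i}$ for $2\le i<n$. Factoring $1-Ax$ out of $F(x)-nx$ in (15) and expanding the logarithm gives
$$\frac{nF_n}{A^n}=1-T_1+T_2-\cdots,$$
$$T_l=\frac nl\sum_{\substack{2\le i_1,\dots,i_l<n\\ i_1+\dots+i_l\le n}}\beta_{i_1}\cdots\beta_{i_l}\binom{n-i_1-\dots-i_l+l-1}{l-1}.$$
Appending one index multiplies the binomial coefficient by at most $n/l$. Hence $T_{l+1}\le T_1T_l/(l+1)$. If $T_1<1$, the alternating sum lies in $[1-T_1,1]$, which completes the induction step.

By the induction hypothesis,
$$T_1\le\tau_n:=\sum_{i=2}^{n-1}\frac ni\Big(\frac{i-1}{n-1}\Big)^i.$$
For $n=3,\dots,12$, the values of $\tau_n$, rounded up, are
$$0.38,\ 0.62,\ 0.77,\ 0.84,\ 0.87,\ 0.88,\ 0.87,\ 0.85,\ 0.83,\ 0.81 .$$

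For $n\ge13$, put $p=i-1$ and $d=n-i$, so that $p+d\ge12$. The $i$th term of $\tau_n$ is at most $(1+d/p)^{-p}$. This quantity decreases in each of $p$ and $d$, and so it is at most $2^{-\min(p,d)}$. We split the terms into three groups:

- Those with $p\le4$ sum to at most $\sum_{p=1}^4(p/12)^p<0.14$.
- Those with $d\le5$ sum to at most $\sum_{p=7}^{11}(p/12)^p<0.69$.
- The rest sum to at most $\sum_{p\ge5}2^{-p}+\sum_{d\ge6}2^{-d}<0.10$.

Thus $\tau_n<1$ for all $n\ge3$. ∎
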